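# On Which Graphs Does Simple-Transition Inference Reduce to Single-State Minimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for the simple-transition model on a sequence reduces to quadratically many instances of single-state minimization (SSM), however large the state space is. We ask what remains of this reduction when the observations lie on an arbitrary edge-weighted graph. Exact inference takes one SSM call for each connected vertex set, and no fewer. Approximate inference is governed by a scale-free form of carving width, which we denote by $\omega$. On every $n$-vertex graph, once the number of calls $Q$ exceeds a fixed polynomial in $n$, the best approximation ratio lies between $\Omega(\omega/\log Q)$ and $1+O(\omega\log n/\log Q)$. The lower bound is unconditional, and each bound is attained. For unit costs and bounded degree, $\omega$ is the treewidth up to a constant factor. On the $m\times m$ grid, the best ratio with polynomially many calls is $\Theta(m\log\log m/\log m)$, and ratio $m^{1-\varepsilon}$ is NP-hard even when SSM takes polynomial time.

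## 1. Introduction

The simple-transition model (STM) of Fern (2009) charges a constant whenever the hidden state changes between consecutive observations. Its attraction is that inference never has to enumerate the states. A solver that finds the best single state for a block of observations is enough, and dynamic programming does the rest. Fern also showed that the constant charge matters: if the charge counts the variables that change, inference is NP-hard even when SSM is easy.

The reduction has a second ingredient, which is that time is a path. The model itself makes sense on any graph, such as a branching process, a network of cameras, or the pixels of an image. There it is a Potts model whose labels are too many to list. We ask: *on which graphs is an SSM solver enough, and how much is lost on the others?*

Results for listed labels are a poor guide. With listed labels, every tree can be solved exactly and every graph to within a factor of 2. With only an SSM solver and polynomially many calls, we will see that a star forces a ratio of order $n/\log n$. A complete binary tree cannot be solved exactly, but it has an approximation scheme.

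Our main result is that one parameter of the weighted graph, its *relative width*, determines the best ratio up to a factor $O(\log n)$. The algorithm is deterministic and fixes its calls before seeing any data. The lower bound holds on every individual graph, against adaptive randomized algorithms with unlimited running time. For stars and for all rectangular grids we find the best ratio up to a constant.

Section 2 defines the problem and Section 3 settles exact inference. Section 4 introduces relative width and states the main theorem, whose two halves are proved in Sections 5 and 6. Section 7 treats stars and grids, and Section 8 discusses related work.

## 2. Problem Setup

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and edge costs $K_e>0$. Each vertex $v$ has an observation $o_v$. A *model* consists of a finite state space and atemporal costs $C_a(s|o_v)\ge0$. A labeling gives each vertex a state $s_v$, and costs

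$$\sum_{v\in V}C_a(s_v|o_v)+\sum_{uv\in E}K_{uv}\,\delta(s_u\ne s_v).$$

We call these sums the *atemporal cost* and the *transition cost*, and write $C^*$ for the least total. Fern's STM is the case of a path with equal edge costs.

For nonempty $X\subseteq V$, the SSM cost is $\sigma(X)=\min_s\sum_{v\in X}C_a(s|o_v)$. The *witness* of $X$ is the first minimizer in a fixed order of the states.

**Definition 1 (SSM Reduction).** *An SSM reduction is a possibly randomized algorithm that knows $G$ and learns about the model only through calls. A call on $X\subseteq V$ returns the witness of $X$ and its atemporal cost at every vertex. The output is a labeling by returned states. The reduction has ratio $\alpha\ge1$ if, on every model, its output costs at most $\alpha C^*$ with probability at least $1/2$. We write $\alpha(G,Q)$ for the infimum of the ratios achievable with at most $Q$ calls.*

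**Example 1.** *Let each observation impose Horn constraints on a common set of state variables, with a prohibitive cost for violation. SSM then amounts to Horn satisfiability. Inference asks for the cheapest way to cut $G$ into pieces whose constraints are consistent.*

Write $\partial X$ for the total cost of the edges with exactly one end in $X$. For a partition $P$ of $V$, let $\mathrm{cut}(P)=\frac12\sum_{X\in P}\partial X$. The *price* of a set is $\sigma(X)+\frac12\partial X$, and the price of a partition is the sum over its parts. We use two immediate facts throughout.

- Labeling each part by its witness costs at most the price of the partition.
- If a labeling with atemporal cost $A$ is constant on each part of $P$, then $P$ has price at most $A+\mathrm{cut}(P)$.

Logarithms are base 2.

## 3. Exact Inference

Let $\gamma(G)$ be the number of nonempty vertex sets that induce connected subgraphs. An optimal labeling is constant on the parts of a partition into connected sets whose cut equals its transition cost. So it suffices to call every connected set and choose a least-price partition into such sets. None of these calls can be saved.

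**Proposition 1.** *The least worst-case number of calls made by a deterministic reduction of ratio 1 is exactly $\gamma(G)$. A randomized reduction needs at least $\gamma(G)/2$.*

Appendix A gives the proof. A path has $\gamma=n(n+1)/2$, so Fern's dynamic program makes exactly the optimal number of calls in the worst case. Since $\gamma$ is already exponential for complete binary trees, we turn to approximation.

## 4. Relative Width

A set $Y\subseteq V$ *splits* $X$ if both $X\cap Y$ and $X\setminus Y$ are nonempty. Define

$$\kappa(X)=\min\{\partial Y: Y\text{ splits }X\},$$

with $\kappa(X)=\infty$ when $|X|\le1$. If $X'\subseteq X$, then $\kappa(X')\ge\kappa(X)$.

A *hierarchy* is a rooted binary tree of vertex sets. Its root is $V$, its leaves are the singletons, and each internal node is the disjoint union of its two children.

**Definition 2 (Relative Width).** *The width of a hierarchy is the maximum of $\partial X'/\kappa(X)$ over internal nodes $X$ and children $X'$ of $X$. The relative width $\omega=\omega(G)\ge1$ is the least width of a hierarchy.*

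Thus width compares the cost of cutting out the children of $X$ with the cost of splitting $X$ at all.

**Example 2.** *A path with arbitrary edge costs has $\omega\le2$: divide each interval at its cheapest edge. With unit costs, a star has $\omega=n-1$. A unit-cost grid with $m$ rows has $\omega\le m+3$, as is seen by removing vertices one at a time, column by column.*

For unit costs and maximum degree $\Delta$, every internal node has $1\le\kappa(X)\le\Delta$. So $\omega$ is within a factor $\Delta$ of the *carving width*, the least value of $\max_X\partial X$ over hierarchies (Seymour & Thomas, 1994). For fixed $\Delta$, carving width is within a constant factor of treewidth (Bienstock, 1990).

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every weighted graph $G$ and every $Q\ge n^{c_0}$,*

$$\frac{\omega}{75\lceil\log 3Q\rceil}\;\le\;\alpha(G,Q)\;\le\;1+O\!\left(\frac{\omega\log n}{\log Q}\right).$$

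*The lower bound holds for all $Q\ge1$. The upper bound is achieved by a deterministic reduction whose calls depend only on $G$ and $Q$.*

## 5. Inference for Graphs of Small Width

The upper bound follows from the next theorem with $\theta=\Theta(\log Q/\log n)$. Only the transition cost is inflated.

**Theorem 2.** *Given a hierarchy of width $w$ and an integer $\theta\ge1$, one can construct in time $n^{O(\theta)}$ a family $\mathcal F$ of vertex sets with the following properties.*

1. *Every labeling with transition cost $c$ is constant on the parts of some partition $P\subseteq\mathcal F$ with $\mathrm{cut}(P)\le(1+8w/\theta)c$.*
2. *After one call on each member of $\mathcal F$, one can find in time $n^{O(\theta)}$ a labeling of cost at most $A+(1+8w/\theta)c$, where $A$ and $c$ are the atemporal and transition costs of any labeling.*

We need two facts about cuts. A graph with at most $n$ vertices and minimum cut $\eta>0$ has $n^{O(x)}$ cuts of cost at most $x\eta$, for any $x\ge1$ (Karger & Stein, 1996). Cuts can be listed in order of cost with polynomial delay (Vazirani & Yannakakis, 1992).

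### 5.1 The Reduction

A *region* is a pair $(X,Y)$, where $X$ is a node of the hierarchy and $Y$ is either empty or an internal node contained in $X$. Its vertex set is $R=X\setminus Y$. There are $O(n^2)$ regions, and they take the place of the intervals of a sequence.

We divide each nonempty $R$ into *cores*. Start with the single set $R$. While some current set can be divided in two with less than $\kappa(X)/4$ edge cost between the halves, divide it. Every final core with at least two vertices induces a graph of minimum cut at least $\kappa(X)/4$.

A partition of $R$ is *admissible* if it refines the cores and cuts edges of total cost at most $\theta\kappa(X)$ inside each core. Let $\mathcal F$ consist of the parts of all admissible partitions of all regions.

Each core has only $n^{O(\theta)}$ allowed partitions. To see this, consider one with at least two parts, and write their boundaries inside the core as $x_i\kappa(X)/4$. Then $x_i\ge1$ and $\sum x_i\le8\theta$, so $\sum\lceil x_i\rceil\le16\theta$. There are at most $2^{16\theta}$ sequences $(\lceil x_i\rceil)$, and for each there are $\prod_i n^{O(\lceil x_i\rceil)}=n^{O(\theta)}$ choices of parts. These can be listed in time $n^{O(\theta)}$.

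Let $r(X,Y)$ be the least price of an admissible partition of the region, with $r=0$ if $R$ is empty. Prices add, so $r$ can be computed one core at a time. Put $g(\emptyset)=0$ and compute, from the leaves upward,

$$g(Y)=f(Y_1)+f(Y_2),\qquad f(X)=\min_Y\,[\,r(X,Y)+g(Y)\,].\tag{1}$$

Here $Y_1,Y_2$ are the children of $Y$, and the minimum is over regions $(X,Y)$. The value $f(V)$ is the price of a partition of $V$ into members of $\mathcal F$. We label its parts by their witnesses.

### 5.2 Analysis

*Proof of Theorem 2.* Fix a labeling with transition cost $c$. Let $c(R)$ be the cost of the edges inside $R$ whose ends have different states.

We mark some internal nodes, working upward. For a processed node $X$, let $Y(X)$ be the unique maximal marked node contained in $X$, or $\emptyset$ if there is none. Leaves are unmarked. A node $X$ with children $X_1,X_2$ is treated as follows.

- If $Y(X_1)$ and $Y(X_2)$ are both nonempty, mark $X$ as a *fork*.
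- Otherwise let $Y=Y(X_1)\cup Y(X_2)$, and mark $X$ as *heavy* if $c(X\setminus Y)>\theta\kappa(X)$.

The first rule ensures that $Y(X)$ is well defined.

The sets $X\setminus Y$ belonging to heavy nodes are disjoint, so the heavy nodes have $\sum\kappa(X)\le c/\theta$. The marked nodes, if any, form a tree under inclusion. Its leaves are heavy and its branching nodes are the forks. We can therefore assign to each fork a distinct heavy node below it, and that node has at least as large a value of $\kappa$. Hence

$$\sum_{X\text{ marked}}\kappa(X)\le 2c/\theta.\tag{2}$$

Select the regions $(X,Y(X))$ for which $X$ is the root or a child of a marked node. They partition $V$: each vertex lies in the region of the smallest such $X$ containing it. An edge between two selected regions therefore leaves some child of a marked node. By (2), the total cost $B$ of these edges satisfies

$$B\le\sum_{X\text{ marked}}2w\,\kappa(X)\le4wc/\theta.$$

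Next suppose that a selected region $R\subseteq X$ has $j\ge2$ cores, with total edge cost $I$ between them. The construction of cores gives $I<j\kappa(X)/4$. Each core splits $X$, so adding their boundaries in $G$ gives $j\kappa(X)\le2I+\partial R$. Together these imply $I\le\partial R/2$. The boundaries of the selected regions sum to $2B$, so the partition of $V$ into cores has cut at most $2B\le8wc/\theta$.

Finally, divide each core according to the states of the labeling, and call the result $P$. Then $\mathrm{cut}(P)\le(1+8w/\theta)c$. A selected region with at least two vertices belongs to an unmarked internal node $X$, so $c(R)\le\theta\kappa(X)$. Thus $P$ is admissible on every selected region, which proves the first claim. Choosing $Y=Y(X)$ throughout (1) shows that $f(V)$ is at most the price of $P$, which proves the second. $\square$

## 6. Hardness for Graphs of Large Width

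The lower bound comes from a state that explains all but a few outlying vertices. A call on a small set misses this state because other states fit the set equally well. A call on a large set misses it because the set contains an outlier.

### 6.1 Hiding a State

**Lemma 1.** *Let $\mathcal D$ be a family of vertex sets closed under subsets, let $H$ be a random vertex set, and let $a,\beta,p>0$. Suppose that:*

1. *always $H\in\mathcal D$ and $\partial H\le a$;*
2. *each fixed $X\notin\mathcal D$ is disjoint from $H$ with probability at most $p$;*
3. *every partition of $V$ into members of $\mathcal D$ has cut at least $\beta$.*

*Then $\alpha(G,Q)\ge\beta/a$ whenever $Q\le1/(3p)$.*

*Proof.* Put $\Lambda=(n+1)\beta$ and use the following states.

- For each $D\in\mathcal D$, state $s_D$ costs $0$ at vertices of $D$ and $\Lambda$ elsewhere.
- State $s_0$ costs $\beta$ at every vertex.
- State $s_*$ costs $\Lambda$ at vertices of $H$ and $0$ elsewhere. It loses all ties.

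Labeling $H$ by $s_H$ and the rest by $s_*$ shows that $C^*\le a$. A labeling that avoids $s_*$ costs at least $\beta$, since either some vertex pays at least $\beta$ or all label classes lie in $\mathcal D$.

A call on $X\in\mathcal D$ does not return $s_*$, because $s_X$ costs zero. A call on a set meeting $H$ does not return it, because $s_0$ is cheaper. Now fix the random choices of the reduction and run it on the model without $s_*$. Its calls do not depend on $H$. With probability at least $1-Qp\ge2/3$, each of them lies in $\mathcal D$ or meets $H$, and then the run on the full model is identical. By averaging, there is an $H$ for which the output costs at least $\beta$ with probability at least $2/3$. $\square$

### 6.2 Knots

To apply Lemma 1, we need outliers that are cheap to cut out, drawn from a distribution that is expensive to bisect.

**Definition 3 (Knot).** *For $\rho\ge1$, a $\rho$-knot is a probability distribution $\mu$ on $V$ together with a number $\lambda>0$ such that:*

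- *each $v$ with $\mu(v)>0$ lies in a set $B_v$ with $\partial B_v\le\lambda$ and $\mu(B_v)\le1/(3\rho)$;*
- *each $Y$ with $1/3\le\mu(Y)\le2/3$ has $\partial Y\ge\rho\lambda$.*

Knots turn out to be the only obstacle to small width, however many scales of edge cost the graph has.

**Lemma 2.** *Let $\rho\ge1$. In time $n^{O(\rho)}$ one can find either a $\rho$-knot or a hierarchy of width at most $74\rho$. If $G$ has a $\rho$-knot, then $\omega\ge\rho$.*

Appendix A gives the proof. We can now finish the main theorem.

*Proof of the lower bound in Theorem 1.* Let $k=\lceil\log3Q\rceil$ and $\rho=\omega/75$. We must show $\alpha(G,Q)\ge\rho/k$, so we may assume $\rho\ge k$. Since $\omega>74\rho$, there is a $\rho$-knot.

Let $\mathcal D=\{X:\mu(X)\le1/2\}$. Draw $v_1,\dots,v_k$ independently from $\mu$ and put $H=\bigcup_iB_{v_i}$. Then $\partial H\le k\lambda$ and $\mu(H)\le1/3$. A set outside $\mathcal D$ avoids all the $v_i$ with probability at most $2^{-k}\le1/(3Q)$.

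A partition into members of $\mathcal D$ has a union of parts with mass in $[1/3,2/3]$. Indeed, either one part has mass at least $1/3$, or we can add parts until the mass first reaches $1/3$. The cut of the partition is therefore at least $\rho\lambda$. Lemma 1 gives $\alpha(G,Q)\ge\rho\lambda/(k\lambda)$. $\square$

### 6.3 Consequences

**Corollary 1.** *For $0<\varepsilon\le1$, ratio $1+\varepsilon$ is achievable with time and calls $n^{O(\omega/\varepsilon)}$, given only $G$. Any family of weighted graphs that admits a polylogarithmic ratio with quasi-polynomially many calls admits ratio $1+\varepsilon$ in quasi-polynomial time, for each fixed $\varepsilon$.*

*Proof.* Apply Lemma 2 with $\rho=1,2,\dots$ until it returns a hierarchy. This happens by $\rho=\lfloor\omega\rfloor+1$, so the width $w$ is at most $148\omega$. Use Theorem 2 with $\theta=\lceil8w/\varepsilon\rceil$. For the second claim, Theorem 1 forces $\omega$ to be polylogarithmic. $\square$

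For graph classes with a natural closure property, only three behaviors occur.

**Corollary 2.** *Let $\mathcal G$ be a class of connected unit-cost graphs that is closed under taking connected topological minors.*

1. *If the trees in $\mathcal G$ have boundedly many leaves, exact inference takes polynomially many calls.*
2. *If they do not, but $\mathcal G$ has bounded degree and bounded treewidth, then there is a polynomial-time approximation scheme, while exact inference takes $2^{\Omega(n)}$ calls on infinitely many members.*
3. *Otherwise, any reduction with polynomially many calls has ratio $\Omega(\sqrt n/\log n)$ on infinitely many members.*

*Proof.* Let $X$ be connected and let $N$ be its set of outside neighbors. Attaching $N$ to a spanning tree of $X$ gives a tree with at least $|N|$ leaves. Also, $X$ is determined by $N$ and one vertex of $X$. So $\gamma$ is polynomial in case 1.

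In case 2, take a tree in $\mathcal G$ with $\ell\ge3$ leaves and suppress its vertices of degree two. The result has at most $2\ell$ vertices and at least $2^\ell$ connected sets. Apply Proposition 1 and Corollary 1.

In case 3, if degree is unbounded then $\mathcal G$ contains all stars. If treewidth is unbounded, every planar graph occurs as a minor (Robertson & Seymour, 1986). Square hexagonal grids have maximum degree three, so they occur as topological minors, and they have treewidth $\Omega(\sqrt n)$. Either way there are infinitely many members with $\omega=\Omega(\sqrt n)$. $\square$

## 7. Stars and Grids

Neither bound in Theorem 1 can be improved in general. All edges in this section have unit cost.

### 7.1 Stars

Divide the $n-1$ leaves of a star into $g$ groups of size at most $\lceil(n-1)/g\rceil$. Call all singletons and the $2^g$ sets formed from the center and a union of groups. Given any labeling, cut off each group in which some leaf differs from the center. This multiplies the transition cost by at most $\lceil(n-1)/g\rceil$. For $Q\ge n^2$ it follows that $\alpha(G,Q)=\Theta(1+\omega/\log Q)$, so the lower bound is attained.

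### 7.2 Grids

**Theorem 3.** *Let $G$ be the grid with $m$ rows and $L\ge m$ columns, and let $k$ be an integer with $2\le k\le m$. Ratio $O(m/k)$ is achievable with $(kL/m)^{O(k)}+n^{O(1)}$ calls. Every reduction with at most $\frac13(kL/m)^{k/2}$ calls has ratio at least $m/(16k)$.*

When $Q$ exceeds a fixed polynomial in $n$, solving for $k$ gives

$$\alpha(G,Q)=\Theta\!\left(1+\frac{m\log\log Q}{\log Q}\right)\ \text{ if }L=m,\qquad \alpha(G,Q)=\Theta\!\left(1+\frac{m\log n}{\log Q}\right)\ \text{ if }L\ge m^2.$$

Since $\omega\le m+3$, long grids attain the upper bound of Theorem 1 up to a constant factor.

*Proof.* Put $x=kL/m$.

*Upper bound.* Let $h=\lceil m/k\rceil$. Tile the grid with $h\times h$ cells, truncated at the border. There are at most $k$ rows of cells and at most $x^3$ cells in all. A *slab* is a run of consecutive columns of cells. We call two kinds of sets:

- every connected component of a slab from which fewer than $2k$ cells have been deleted;
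- for each cell, viewed as a graph of width at most $h+3$, the family of Theorem 2 with $\theta=1$ (or the cell itself if it is a single vertex).

This makes $x^{O(k)}+n^{O(1)}$ calls. We output the witnesses of a least-price partition into called sets.

Fix a labeling with transition cost $c$. Call a cell *dirty* if it contains an endpoint of an edge whose ends have different states. There are at most $2c$ dirty cells. Sweep the columns of cells from left to right, closing a slab as soon as it has at least $k$ dirty cells. Each slab then has fewer than $2k$ dirty cells, and there are at most $2c/k$ borders between slabs.

Cutting along these borders costs at most $2cm/k\le2ch$. Cutting out the dirty cells costs at most $8ch$. The labeling is constant on each remaining component of a slab. By Theorem 2, the dirty cells can be divided into called sets on which the labeling is constant, at a further total cost of $O(hc)$. The whole partition has cut $O(hc)$, as required.

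*Lower bound.* Now let $h=\lfloor m/k\rfloor$, and take $k$ disjoint bands of $h$ consecutive rows. Let $H$ contain one uniformly random vertex from each band, chosen independently. Then $\partial H\le4k$.

Say that a set *fills* a band if it omits less than a fraction $1/x$ of it. Let $\mathcal D$ consist of the sets that fill fewer than $k/2$ bands. The set $H$ fills no band. A set outside $\mathcal D$ avoids $H$ with probability at most $x^{-k/2}$.

Consider a partition with cut less than $hk/2$. More than $k/2$ bands contain fewer than $h$ cut edges. Each such band has an uncut row, and fewer than $h$ of its $L$ column segments contain a cut edge. The part containing that row therefore omits less than a fraction $h/L\le1/x$ of the band. Since $hk/2<L$, the grid has an uncut column, so these rows all lie in the same part. That part is outside $\mathcal D$. Lemma 1 applies with $a=4k$ and $\beta=hk/2\ge m/4$. $\square$

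### 7.3 Hardness with Efficient SSM

One might hope to do better by inspecting the model instead of calling a solver. On grids this gains little unless P = NP.

**Theorem 4.** *For every $\varepsilon>0$ there is a class of models on the $m\times m$ grid, with polynomially many binary state variables, such that $C_a$ and SSM on arbitrary vertex sets are computable in polynomial time, but approximating $C^*$ within $m^{1-\varepsilon}$ is NP-hard.*

The proof, in Appendix A, replaces the random outliers of Lemma 1 by a codeword that encodes a satisfying assignment.

## 8. Related Work

The closest work is Fern (2009), who introduced SSM and proved the reduction for sequences. His hardness theorem changes the transition cost and keeps the path. We keep the form of the transition cost and change the graph. The path recursion is also the optimal partitioning method of Jackson et al. (2005), with pruning studied by Killick, Fearnhead, and Eckley (2012). It is well known that pruning can fail on particular data. Proposition 1 covers all SSM reductions on all graphs.

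When labels can be listed, Potts models have a 2-approximation on every graph (Boykov, Veksler, & Zabih, 2001; Kleinberg & Tardos, 2002). These methods take time polynomial in the number of labels. Treewidth is known to govern the running time of exact inference in general graphical models, under complexity assumptions (Chandrasekaran, Srebro, & Harsha, 2008). In our setting, width governs the approximation ratio.

Optimizing over a restricted family of regions is familiar from dyadic partitioning of images (Donoho, 1997), where the guarantees are statistical. Coalition structure generation optimizes partitions under a given set function. That literature includes worst-case guarantees for maximization (Sandholm et al., 1999) and exact algorithms on graphs (Voice, Polukarov, & Jennings, 2012). Elkind (2014) studied graphs with polynomially many connected sets, the condition behind the first case of Corollary 2. We know of no earlier graph-by-graph determination of the ratio achievable from SSM calls.

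Several of our techniques are adapted from other problems. Cores are the strong components of Benczúr and Karger (1996). The marking rule is a form of tree clustering (Frederickson, 1985). Hiding a random set from an oracle is a standard method, used for example by Svitkina and Fleischer (2011). Lemma 2 follows the pattern of splitting a set or finding an obstruction (Robertson & Seymour, 1995), with an added flow step that lets the scale $\kappa$ change along the hierarchy. Theorem 4 uses the codes of Parvaresh and Vardy (2005), and its listing argument is that of Guruswami, Umans, and Vadhan (2009).

## 9. Summary

We have determined how far an SSM solver can carry simple-transition inference on a graph. The number of connected sets gives the exact cost in calls of exact inference. Relative width gives the best approximation ratio to within $O(\log n)$, and stars and long grids show that it cannot give more. For stars and rectangular grids the ratio is known to a constant factor. We have not optimized the exponents, and a practical version of the approximation scheme remains to be developed.

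## Appendix A. Omitted Proofs

**Proposition 1.** *The least worst-case number of calls made by a deterministic reduction of ratio 1 is exactly $\gamma(G)$. A randomized reduction needs at least $\gamma(G)/2$.*

*Proof.* Section 3 gave the upper bound. Let $\tau=n+\sum_eK_e$. Define a model $M_0$ with a state $s_X$ for each nonempty $X\subseteq V$. At $v\in X$, this state costs $1$ plus half the cost of the edges from $v$ to the rest of $X$. At $v\notin X$ it costs $\tau+1$. Ties favor smaller sets.

Every labeling costs at least $\tau$. Indeed, unless some vertex pays $\tau+1$, each vertex pays its unit, and each edge is paid for either as a transition or in halves at its ends. A call on $X$ returns $s_X$: for $Y\supseteq X$, state $s_Y$ pays in addition half the cost of the edges between $X$ and $Y\setminus X$, and all other states pay more than $\tau$.

Choose $\epsilon>0$ with $n\epsilon<\min(1,\frac12\min_eK_e)$. For connected $Z$, obtain $M_Z$ by lowering the cost of $s_Z$ by $\epsilon$ at each vertex of $Z$. Every nonempty $X\subsetneq Z$ has an edge to $Z\setminus X$, so every call on $X\ne Z$ still returns $s_X$.

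In $M_Z$, labeling $Z$ by $s_Z$ and each other vertex $v$ by $s_{\{v\}}$ costs $\tau-\epsilon|Z|$. Thus every optimal labeling uses $s_Z$, and a successful run must call $Z$. Runs on $M_Z$ and $M_0$ agree until that call. So on $M_0$ each connected $Z$ is called with probability at least $1/2$, and with certainty if the reduction is deterministic. $\square$

**Lemma 2.** *Let $\rho\ge1$. In time $n^{O(\rho)}$ one can find either a $\rho$-knot or a hierarchy of width at most $74\rho$. If $G$ has a $\rho$-knot, then $\omega\ge\rho$.*

*Proof.* We begin with the second claim. Given a knot and any hierarchy, descend from the root through children of larger mass until first reaching a node $X'$ with $\mu(X')\le2/3$. This happens because singletons have mass at most $1/3$. Then $\mu(X')>1/3$, so $\partial X'\ge\rho\lambda$. Its parent $X$ has mass above $2/3$, so $X$ is split by $B_v$ for any $v\in X$ of positive mass. Hence $\kappa(X)\le\lambda$, and the width is at least $\rho$.

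For the first claim, put $b=48\rho+1$. Call a set $X$ *good* if $\partial X\le b\kappa(X)$. The set $V$ is good. Given a good $X$ with $|X|\ge2$, we will either find a knot or divide $X$ into two nonempty good sets with boundaries at most $\frac32b\kappa(X)$. Since $\frac32b\le74\rho$, repeating this proves the claim.

Write $\kappa=\kappa(X)$ and $W=\partial X$. For $Y\subseteq V$, let $\nu(Y)$ be the cost of the edges from $Y\cap X$ to $V\setminus X$. For $Z\subseteq X$, let $e(Z)$ be the cost of the edges between $Z$ and $X\setminus Z$. Then $\partial Z=e(Z)+\nu(Z)$.

*Step 1: dividing at the same scale.* If some nonempty $Z\subsetneq X$ has $\partial Z\le b\kappa$ and $\partial(X\setminus Z)\le b\kappa$, use this division. Both sets are good because $\kappa(\cdot)$ does not decrease on subsets.

Suppose there is no such $Z$. Intersecting $X$ with a cheapest splitting set gives a division with both boundaries at most $W+\kappa$. Therefore

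$$W>(b-1)\kappa=48\rho\kappa.\tag{3}$$

Moreover, if $e(Z)<\min(\nu(Z),\nu(X\setminus Z))$, then $Z$ is a nonempty proper subset of $X$ and both boundaries are below $W\le b\kappa$. This is excluded. Applying that fact to $Z=Y\cap X$ gives

$$\min\big(\nu(Y),\nu(V\setminus Y)\big)\le\partial Y\qquad\text{for all }Y\subseteq V.\tag{4}$$

*Step 2: moving to a larger scale.* Call $Z\subseteq X$ *light* if $\partial Z\le4\kappa$, and let $U$ be the union of the light sets. By (4), if $\partial Y\le2\kappa$, then one of $X\cap Y$ and $X\setminus Y$ is light. Applying this to a cheapest set splitting $X$ shows that $U\ne\emptyset$. It also shows that no such $Y$ splits $X\setminus U$, so $\kappa(X\setminus U)>2\kappa$.

Suppose some $Z$ with $U\subseteq Z\subseteq X$ has $\partial Z\le W/2$. Then $Z$ is nonempty, good, and different from $X$. Its complement in $X$ satisfies

$$\partial(X\setminus Z)\le W+e(Z)\le\tfrac32b\kappa\le b\,\kappa(X\setminus Z),$$

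because $X\setminus Z\subseteq X\setminus U$. So we can use this division.

*Step 3: finding a knot.* Otherwise, view edge costs as capacities. Every cut between $U$ and $V\setminus X$ costs more than $W/2$, so there is a flow of value $W/2$ from $U$ to $V\setminus X$. Decompose it into paths, and stop each path when it first leaves $X$. Let $\mu(v)$ be the fraction of the flow starting at $v$, and put $\lambda=4\kappa$.

Each $v$ of positive mass lies in a light set $B_v$. All flow starting in $B_v$ must leave it, so (3) gives $\mu(B_v)\le4\kappa/(W/2)\le1/(3\rho)$.

Now let $1/3\le\mu(Y)\le2/3$. By (4), after replacing $Y$ with its complement if necessary, we have $\nu(Y)\le\partial Y$. A path starting in $Y$ either uses an edge leaving $Y$, or ends with an edge counted by $\nu(Y)$. Hence

$$W/6\le\mu(Y)\,W/2\le\partial Y+\nu(Y)\le2\,\partial Y.$$

By (3), $\partial Y\ge W/12\ge\rho\lambda$. So $(\mu,\lambda)$ is a $\rho$-knot.

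*Running time.* A cheapest splitting set is found by minimum-cut computations. If it does not give a division for Step 1, then (3) holds, and contracting $V\setminus X$ to one vertex leaves a graph with minimum cut at least $\kappa$. By the facts on cuts in Section 5, all $Z\subseteq X$ with $\partial Z\le b\kappa$ can then be listed in time $n^{O(\rho)}$. This list decides Step 1 and contains all light sets. Steps 2 and 3 need one maximum flow. There are at most $n-1$ divisions. $\square$

**Theorem 4.** *For every $\varepsilon>0$ there is a class of models on the $m\times m$ grid, with polynomially many binary state variables, such that $C_a$ and SSM on arbitrary vertex sets are computable in polynomial time, but approximating $C^*$ within $m^{1-\varepsilon}$ is NP-hard.*

*Proof.* Fix an integer $d\ge3$ with $3/(d+1)<\varepsilon$. Let $\phi$ be a CNF formula with $\ell\ge2$ variables, padded with unused variables so that its length is polynomial in $\ell$. Let $q$ be the least power of 4 with $q\ge2(4\ell d)^d$. Put $m=q^{(d+1)/2}$ and $h=\lfloor q/(2\ell d)\rfloor$, so that $h\ge q/(4\ell d)$. Identify the $n=q^{d+1}$ grid vertices with $\mathbb F_q^{d+1}$.

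In characteristic two, irreducible polynomials can be constructed, and roots of univariate polynomials found, in deterministic polynomial time (Shoup, 1990; Berlekamp, 1970). Take an irreducible $J\in\mathbb F_q[y]$ of degree $\ell$. For an assignment $z\in\{0,1\}^\ell$, let $f_z$ be the polynomial with coefficient vector $z$, and let $f_{z,i}=f_z^{h^i}\bmod J$. Define

$$H(z)=\{(t,f_{z,0}(t),\dots,f_{z,d-1}(t)):t\in\mathbb F_q\}.$$

*Listing.* Given $Z\subseteq V$ with $|Z|<q^d$, we can list all $z$ with $H(z)\subseteq Z$ in polynomial time, as follows. There are $(q/2)h^d\ge q^d$ monomials of degree below $q/2$ in $y$ and below $h$ in each of $u_0,\dots,u_{d-1}$. Linear algebra gives a nonzero combination $P(y,u_0,\dots,u_{d-1})$ vanishing on $Z$. Since $J$ has no root in $\mathbb F_q$, we may divide out factors of $J(y)$ and assume that $J$ does not divide $P$.

If $H(z)\subseteq Z$, then $P(y,f_{z,0},\dots,f_{z,d-1})$ has $q$ roots and degree below $q/2+dh\ell\le q$, so it is zero. Thus $f_z$ is a root of $P(y,u,u^h,\dots,u^{h^{d-1}})$, viewed as a polynomial in $u$ over the field $\mathbb F_q[y]/(J)$. This polynomial is nonzero, since distinct monomials in the $u_i$ give distinct powers of $u$. Its degree is below $h^d\le n$. Find its roots and test each one.

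*The model.* Let $\mathcal D=\{X:|X|\le n-q^d\}$, $\beta=q^{d/2}$ and $\Lambda=(n+1)\beta$. Use the states $s_D$ and $s_0$ from Lemma 1. For each $z$ satisfying $\phi$, add a state $s_z$ that costs $\Lambda$ on $H(z)$ and $0$ elsewhere. States are encoded by $O(n)$ bits, and all remaining bit strings cost $\Lambda$ everywhere. The formula is a succinct description of this model, and $C_a$ is computable in polynomial time.

SSM is also computable in polynomial time. If $X\in\mathcal D$, then $s_X$ has cost zero. Otherwise $|V\setminus X|<q^d$, and we list the $z$ with $H(z)\subseteq V\setminus X$. If one satisfies $\phi$, then $s_z$ has cost zero. If none does, $s_0$ is optimal.

*The gap.* If $z$ satisfies $\phi$, label $H(z)$ by $s_{H(z)}$ and the rest by $s_z$. This gives $C^*\le4q$.

Suppose $\phi$ is unsatisfiable and some labeling costs less than $\beta$. Its label classes then lie in $\mathcal D$. Some union $Y$ of classes has $q^d\le|Y|\le n-q^d$: take one class of size at least $q^d$ if there is one, and otherwise add classes until the size first reaches $q^d$. Since $\partial Y<\beta\le m$, some row and some column are not split by $Y$. All unsplit rows and columns therefore lie on the same side. The other side lies within the intersections of split rows with split columns, so it has at most $(\partial Y)^2<q^d$ vertices. This is a contradiction, and hence $C^*\ge\beta$.

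The ratio between the two cases is at least $\beta/(4q)=\frac14m^{1-3/(d+1)}$, which exceeds $m^{1-\varepsilon}$ for all sufficiently large $\ell$. $\square$
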